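# DIFFUSION LEARNING OVER MULTI-TEAM NETWORK GAMES WITH ARBITRARY STEP-SIZE RATIOS: SHARP TEAM-WISE MOMENT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the m-ATC-ITC diffusion strategy for stochastic games among $T\ge2$ networked teams. Its known guarantees bound the first, second, and fourth error moments of the whole network, for diagonally dominant games and comparable step-sizes. We prove bounds for each team and for higher moments, with constants that do not depend on the step-size ratios. Suppose that the game is diagonally dominant or strongly monotone, that its gradients are Lipschitz and smooth at the equilibrium, and that the martingale gradient noise has $q$-th moments of linear growth. For a fixed noise level, the steady-state $L^q$ error in the strategy of team $\tau$ is then $O(\sqrt{q\mu_\tau}+\mu_{\max})$ whenever $q\ge2$ and $q\mu_{\max}$ is small. Both terms and the range of $q$ are optimal up to constants. For quadratic games with nondegenerate noise, a resolvent condition is necessary and sufficient for the fourth-moment bound to hold over all step-size ratios.

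***Index Terms*—** Multi-network game, diffusion learning, moment stability, multiple time scales, Nash equilibrium

## 1. INTRODUCTION

Diffusion strategies allow networked agents to learn from streaming data [2], and they have been adapted to two competing teams [3]–[6]. For two teams with a common step-size $\mu$ in a strongly monotone game, the steady-state mean-square error is $O(\mu)$ [4]. Perng, Shashkov, Cai, and Sayed [1] introduced m-ATC-ITC for $T\ge2$ teams with step-sizes $\mu_1,\dots,\mu_T$. Their Theorem 1 states that the network error $\widetilde X_i$ satisfies, as $i\to\infty$,
$$\mathbb E|\widetilde X_i|^2=O(\mu_{\max}),\qquad \mathbb E|\widetilde X_i|^4=O(\mu_{\max}^2),\qquad |\mathbb E\widetilde X_i|=O(\mu_{\max}).\tag{1}$$
It assumes two diagonal dominance conditions and a lower bound on $\mu_{\min}/\mu_{\max}$. Competing teams have little reason to coordinate their step-sizes in this way. Moreover, (1) does not say what a team gains by learning more slowly than its rivals.

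Related questions arise in two-time-scale stochastic approximation [7], [8]. With constant step-sizes $\beta\ll\alpha$, the slow iterate of a linear recursion has mean-square error $O(\beta+\alpha^2)$ [9]. For nonlinear recursions, [10] obtains $O(\beta+\alpha^2+\alpha^3/\beta)$ under local linearity and bounded fourth moments of the noise, and [11] obtains $O(\alpha+\beta^2/\alpha^2)$ for bounded iterates. Further mean-square and bias results appear in [12], [13]. Several of these works treat finite horizons or Markovian noise, which we do not. All concern one fast and one slow variable. For a single linear time scale, moment bounds up to an order proportional to the inverse step-size are known [14]. We know of no sharp bound that is uniform in both the moment order and the ratios of $T$ step-sizes.

Our contributions are as follows. (1) For the games and noise described in the abstract, Theorem 1 gives the team-wise bound $O(\sqrt{q\mu_\tau}+\mu_{\max})$ on the $L^q$ error. It contains (1), needs no condition on the step-size ratios, and uses only $q$ moments of the noise. (2) Under nondegenerate noise, Theorem 2 gives a necessary condition on the Jacobian for this bound at $q=4$. For quadratic games the condition is also sufficient. (3) Section 4 gives matching lower bounds.

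## 2. NETWORK MODEL AND ALGORITHMS

We recall the setting of [1]. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|v\|_q=(\mathbb E|v|^q)^{1/q}$.

### 2.1. Game Formulation

The $K$ agents form disjoint teams $\mathcal N^{(1)},\dots,\mathcal N^{(T)}$. Team $t$ controls the block $x^{(t)}\in\mathbb R^{M_t}$ of $x\in\mathbb R^M$ and minimizes
$$J^{(t)}(x)=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}(x).$$
Let $F(x)=\mathrm{col}\{\nabla_tJ^{(t)}(x)\}_{t\in[T]}$, and let $x^\star$ be a Nash equilibrium, so that $F(x^\star)=0$. We call the game *quadratic* if $F$ is affine.

### 2.2. The m-ATC-ITC algorithm

Agent $k\in\mathcal N^{(t)}$ keeps an estimate $x_{k,i}\in\mathbb R^M$ of all strategies. For $i\ge1$ it computes
$$\begin{aligned}
\phi_{k,i}^{(\tau)}&=x_{k,i-1}^{(\tau)}-\mu_\tau\big(g_k^{(\tau)}(x_{k,i-1})+s_{k,i}^{(\tau)}\big),&&\tau\in[T],\\
x_{k,i}^{(t)}&=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}^{(t)}\phi_{\ell,i}^{(t)},\\
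x_{k,i}^{(\tau)}&=\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}^{(tt)}\phi_{\ell,i}^{(\tau)}+\sum_{\ell\in\mathcal N^{(\tau)}}c_{\ell k}^{(\tau t)}x_{\ell,i}^{(\tau)},&&\tau\ne t.
\end{aligned}\tag{2}$$
Here $g_k^{(t)}=\nabla_tJ_k^{(t)}$, the other maps $g_k^{(\tau)}$ are inference directions, and $s_{k,i}^{(\tau)}$ is gradient noise. The nonnegative coefficients form matrices $A^{(t)}$ and $C^{(\tau t)}$.

**Assumption 1** (Network structure). *Each $A^{(t)}$ is left-stochastic and primitive, with Perron vector $p^{(t)}$. For $\tau\neq t$, the matrix $[C^{(tt)};C^{(\tau t)}]$ is left-stochastic. Each $C^{(tt)}$ has spectral radius less than one.*

The last condition holds when $C^{(tt)}$ is irreducible and $C^{(\tau t)}\ne0$, as in [1].

**Assumption 2** (Local knowledge). *All maps $g_k^{(\tau)}$ are measurable and satisfy $|g_k^{(\tau)}(x)|\le L(1+|x-x^\star|)$.*

Thus an agent need not know any gradient of an opponent.

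## 3. THEORETICAL ANALYSIS

We place the origin at $x^\star$, so that each iterate is also an error. Let $\widetilde X_i$ and $S_i$ stack all the $x_{k,i}^{(\tau)}$ and all the $s_{k,i}^{(\tau)}$, respectively. Put
$$D=\mathrm{blkdiag}\{\mu_tI_{M_t}\},\qquad \mu=\mu_{\max}=\max_t\mu_t .$$
Sequences vanish at negative indices, and $(h*u)_i=\sum_{n=0}^ih(n)u_{i-n}$. The *mass* of a nonnegative sequence is its sum.

### 3.1. Assumptions of the game

**Assumption 3** (Loss functions). *The maps $\nabla_tJ_k^{(t)}$ and $F$ are $L$-Lipschitz. There is a matrix $H$ such that $|F(x)-Hx|\le\kappa|x|^2$ near the origin.*

**Assumption 4** (Uniform gain). *There are $\Gamma,\mu_0>0$ with the following property. For every $D$ with $\mu\le\mu_0$, there is a sequence $h\ge0$ of mass at most $\Gamma$ such that, for every input $(u_i)_{i\ge0}$, the solution of*
$$y_i=y_{i-1}-D\big(F(y_{i-1})+u_i\big),\qquad y_{-1}=0,\tag{3}$$
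*satisfies $|y|\le h*|u|$.*

This deterministic condition involves neither the network nor the noise. Lemma 1 verifies it for three classes of games.

**Assumption 5** (Gradient noise of order $q\ge2$). *The iterates are adapted to a filtration $(\mathcal F_i)$, $\|\widetilde X_0\|_q<\infty$, and, for some $\sigma\ge1$,*
$$\mathbb E[S_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[|S_i|^q\mid\mathcal F_{i-1}]\le\sigma^q(1+|\widetilde X_{i-1}|)^q .$$

The noises of different agents may be correlated.

**Lemma 1** (Games with uniform gain). *Under Assumption 3, each of the following implies Assumption 4.*

*(a) Row dominance: the $J^{(t)}$ are twice differentiable, $\nabla^2_{tt}J^{(t)}\succeq\varepsilon_tI$ and $\|\nabla^2_{\tau t}J^{(t)}\|\le\delta_{t\tau}$ everywhere, and $m:=\min_t(\varepsilon_t-\sum_{\tau\ne t}\delta_{t\tau})>0$.*

*(b) Weighted strong monotonicity at the equilibrium: $x^{\mathsf T}WF(x)\ge\nu|x|^2$ for all $x$, for some $\nu>0$ and some $W=\mathrm{blkdiag}\{W_t\}\succ0$ with $W_t\in\mathbb R^{M_t\times M_t}$.*

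*(c) The game is quadratic and*
$$\gamma:=\sup\big\{\|(sD^{-1}+H)^{-1}\|:\ \mathrm{Re}\,s\ge0,\ \mu_1,\dots,\mu_T>0\big\}<\infty.\tag{R}$$

Case (a) follows from [1, (8)–(10)]. Case (b) includes all strongly monotone games, with weights in the spirit of Rosen [15]. Condition (R) is related to block D-stability and its robust versions [16]–[18]. Weighting blocks by inverse step-sizes, as we do below, is standard in that literature.

*Proof.* **(a)** Let $\Lambda$ have diagonal entries $\varepsilon_t$ and off-diagonal entries $-\delta_{t\tau}$, and let $D_0=\mathrm{diag}\{\mu_t\}$. For $\mu L\le1$, the vector $v_i=\mathrm{col}\{|y_i^{(t)}|\}$ satisfies, entrywise,
$$v_i\le(I-D_0\Lambda)v_{i-1}+D_0\mathbf 1|u_i|.$$
The matrix $I-D_0\Lambda$ is nonnegative with row sums below one. Hence $h(n)=\mathbf 1^{\mathsf T}(I-D_0\Lambda)^nD_0\mathbf 1$ is a valid choice. Its mass is $\mathbf 1^{\mathsf T}\Lambda^{-1}\mathbf 1\le T/m$.

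**(b)** Since $W$ commutes with $D$, the change of variables $y\mapsto W^{1/2}y$ reduces the claim to $W=I$, with new constants $\nu,L$. For $y\ne0$, put $f=F(y)-\nu y$, $\theta=y/|y|^2$, and
$$H(y)=\nu I+f\theta^{\mathsf T}-\theta f^{\mathsf T}+(f^{\mathsf T}y)\theta\theta^{\mathsf T}.$$
Set $H(0)=\nu I$. Then $H(y)y=F(y)$, the symmetric part of $H(y)$ is at least $\nu I$, and $\|H(y)\|\le L':=4\nu+3L$. It therefore suffices to find one $h$ that works for
$$y_i=(I-DH_i)y_{i-1}-Du_i$$
and all sequences $(H_i)$ with these two bounds. Principal submatrices inherit the bounds.

Let $\mu\le\nu/L'^2$. We use induction on the number $j$ of teams, starting from $h_0=0$ for $j=0$. Label the teams so that $\mu_j$ is smallest. Split vectors as $y=(y',y'')$, where $y''$ belongs to team $j$, and partition the matrices accordingly.

Let $b$ solve $b_i=(I-D'H_i^{11})b_{i-1}-D'u_i'$. By induction, $|b|\le h_{j-1}*|u|$. The difference $z=y-(b,0)$ satisfies
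$$z_i=(I-DH_i)z_{i-1}-D\,(0,\tilde u_i),\qquad \tilde u_i=u_i''+H_i^{21}b_{i-1}.$$
Define $h^+(0)=1$ and $h^+(n)=L'h_{j-1}(n-1)$ for $n\ge1$. Then $|\tilde u|\le h^+*|u|$.

The norm $|z|_*^2=\sum_t(\mu_j/\mu_t)|z^{(t)}|^2$ satisfies $|z''|\le|z|_*\le|z|$, and
$$|(I-DH_i)z|_*^2\le|z|_*^2-\mu_j(2\nu-\mu L'^2)|z|^2\le(1-\nu\mu_j)|z|_*^2 .$$
Also $|D(0,\tilde u_i)|_*=\mu_j|\tilde u_i|$. Hence $|z''|\le\omega*|\tilde u|$, where $\omega(n)=\mu_j(1-\nu\mu_j/2)^n$ has mass $2/\nu$.

Finally, $z'$ solves the recursion for $j-1$ teams with input $H_i^{12}z''_{i-1}$, so $|z|\le h^+*|z''|$. We can thus take
$$h_j=h_{j-1}+h^+*\omega*h^+ .$$
Its mass is at most $\Gamma_j=\Gamma_{j-1}+(2/\nu)(1+L'\Gamma_{j-1})^2$, where $\Gamma_0=0$. This bound does not involve the step-sizes.

**(c)** Write $G(s)=(sD^{-1}+H)^{-1}$, and let $4L\mu(1+L\gamma)\le1$. We claim that $G(s)$ exists and $\|G(s)\|\le2\gamma$ whenever $|1+s|\ge1$.

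For $\mathrm{Re}\,s\ge0$ this is (R). For $|s|\ge2L\mu$, a Neumann series gives $\|G(s)\|\le2\mu/|s|\le1/L\le\|H^{-1}\|\le\gamma$. In the remaining case, $|\mathrm{Re}\,s|\le|s|^2/2\le L\mu|s|$. The projection $s'$ of $s$ onto the imaginary axis then satisfies $|s-s'|\le2L\mu|s'|$. Since $s'D^{-1}G(s')=I-HG(s')$, we get $\|(s-s')D^{-1}G(s')\|\le1/2$. Another Neumann series proves the claim.

It follows that $I-DH$ is Schur stable and that
$$G(z-1)=\sum_{n\ge0}(I-DH)^nD\,z^{-n-1}$$
is bounded by $2\gamma$ on $|z|\ge1$. Boyd and Doyle [19] proved that the impulse response of a stable scalar system of dimension $M$ has $\ell^1$ norm at most $2M+1$ times the $H^\infty$ norm of the system. Applying this to each entry shows that $h(n)=\|(I-DH)^nD\|$ has mass at most $2M^2(2M+1)\gamma$. ∎

### 3.2. Main results

The symbol $\lesssim$ hides constants that depend only on the network, the dimensions, and the constants in Assumptions 1–4. They never depend on $D$, $q$, $\sigma$, or $i$. Write
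$$[\![v]\!]_q=\limsup_{i\to\infty}\|v_i\|_q .$$

We use two facts about sequences that are bounded in $L^q$. First, Minkowski's inequality gives $[\![h*|v|]\!]_q\le\mathrm{mass}(h)\,[\![v]\!]_q$. Second, real martingale differences satisfy $\|\sum_jm_j\|_q^2\le(q-1)\sum_j\|m_j\|_q^2$ for $q\ge2$ [20]. Applying this to each coordinate gives, for deterministic matrices $\Psi(n)$ and vector martingale differences $m_i$,
$$\|(\Psi*m)_i\|_q^2\lesssim q\sum_{n\le i}\|\Psi(n)\|^2\|m_{i-n}\|_q^2 .\tag{4}$$

As in [2], [4], we separate the centroids from the disagreement. Define
$$e_i^{(\tau)}=\sum_{k\in\mathcal N^{(\tau)}}p_k^{(\tau)}x_{k,i}^{(\tau)},\qquad s_i^{(\tau)}=\sum_{k\in\mathcal N^{(\tau)}}p_k^{(\tau)}s_{k,i}^{(\tau)},$$
and stack these blocks into $e_i,s_i\in\mathbb R^M$. Let $d_i$ stack the differences $x_{k,i}^{(\tau)}-e_i^{(\tau)}$ over all $k$ and $\tau$. Then $|\widetilde X_i|$ and $|e_i|+|d_i|$ are comparable.

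**Lemma 2** (Error state recursion). *Under Assumptions 1–3 and 5, for $i\ge1$,*
$$e_i=e_{i-1}-D\big(F(e_{i-1})+s_i+r_i\big),\tag{5}$$
*where $r_i$ is $\mathcal F_{i-1}$-measurable and $|r_i|\lesssim|d_{i-1}|$. Moreover, for some $\lambda\in(0,1)$ depending only on the network,*
$$\|d_i\|_q\lesssim\lambda^i\|d_0\|_q+\sigma\mu\sum_{j=0}^{i-1}\lambda^{i-1-j}\big(1+\|\widetilde X_j\|_q\big).\tag{6}$$

*Proof.* Fix $\tau$ and list the agents of team $\tau$ first. By (2), the vectors $x_{k,i}^{(\tau)}$ are obtained from the $\phi_{k,i}^{(\tau)}$ through a row-stochastic matrix $P_\tau$. This matrix is block lower triangular, with diagonal blocks $A^{(\tau)\mathsf T}$ and $C^{(tt)\mathsf T}$, $t\ne\tau$. Its eigenvalue $1$ is therefore simple, with left eigenvector $\pi_\tau=(p^{(\tau)},0)$, and $B_\tau=P_\tau-\mathbf 1\pi_\tau^{\mathsf T}$ has spectral radius less than one.

Multiplying the recursion by $\pi_\tau^{\mathsf T}$ gives (5), with
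$$r_i^{(\tau)}=\sum_{k\in\mathcal N^{(\tau)}}p_k^{(\tau)}\big(\nabla_\tau J_k^{(\tau)}(x_{k,i-1})-\nabla_\tau J_k^{(\tau)}(e_{i-1})\big).$$
Multiplying it by $I-\mathbf 1\pi_\tau^{\mathsf T}$ and using $B_\tau\mathbf 1=0$ gives
$$d_i^{(\tau)}=(B_\tau\otimes I)\Big(d_{i-1}^{(\tau)}-\mu_\tau\,\mathrm{col}_k\{g_k^{(\tau)}(x_{k,i-1})+s_{k,i}^{(\tau)}\}\Big).$$
Iterating this identity proves (6). ∎

In particular, (5) shows that $s_i$ is $\mathcal F_i$-measurable, so it is a martingale difference. We also define the linearization remainder $\rho_i=F(e_{i-1})-He_{i-1}$. By Assumption 3,
$$|\rho_i|\lesssim\min\{|e_{i-1}|,|e_{i-1}|^2\}.\tag{7}$$

**Theorem 1** (Team-wise stability of the error moments). *Let Assumptions 1–4 hold. There are constants $c_0,C_0>0$, independent of $q$, $\sigma$, and the step-sizes, with the following property. If Assumption 5 holds and $q\sigma^2\mu_{\max}\le c_0$, then for every agent $k$ and every team $\tau$,*
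$$\limsup_{i\to\infty}\big\|x_{k,i}^{(\tau)}-x^{(\tau),\star}\big\|_q\le C_0\big(\sigma\sqrt{q\mu_\tau}+\sigma^2\mu_{\max}\big).\tag{8}$$
*In addition,*
$$\limsup_{i\to\infty}|\mathbb E\widetilde X_i|\le C_0\sigma^2\mu_{\max}.\tag{9}$$

The hypotheses of [1] imply ours with $q=4$. Here, as is implicit in [1], $p^{(t)}$ is the Perron vector and the initial state has a finite fourth moment. Theorem 1 therefore gives (1) without Assumption 3 or conditions (11) and (16) of that paper. For the strategy of team $\tau$, it sharpens the second and fourth moments to
$$O(\mu_\tau+\mu_{\max}^2)\qquad\text{and}\qquad O(\mu_\tau^2+\mu_{\max}^4).$$
It also shows that two noise moments suffice for the mean-square and bias bounds.

The main difficulty is the remainder $\rho_i$. Bounding it by $|e_{i-1}|^2$ would require $2q$ moments and would give $q\mu_{\max}$ in place of $\mu_{\max}$. We show instead that the remainder concentrates when averaged on the time scale of team $\tau$.

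*Proof.* We decrease $c_0$ finitely many times without further mention. Let
$$\lambda_\tau(n)=\mu_\tau(1-\mu_\tau)^n,\qquad \lambda_{\max}(n)=\mu(1-\mu)^n .$$
These sequences have mass one, and their sums of squares are at most $\mu_\tau$ and $\mu$, respectively. With $h$ from Assumption 4, define $\bar h(0)=1$ and $\bar h(n)=(1+L)h(n-1)$ for $n\ge1$. Its mass is at most $\bar\Gamma=1+(1+L)\Gamma$.

**Step 1: a bound for the whole network.** For $i\ge1$, put
$$w_i=\frac{1+|e_{i-1}|}{1+|e_{i-1}|+|d_{i-1}|}\,s_i,\qquad \bar r_i=r_i+s_i-w_i .$$
Then $w_i$ is a martingale difference, and
$$\mathbb E[|w_i|^q\mid\mathcal F_{i-1}]^{1/q}\lesssim\sigma(1+|e_{i-1}|),\qquad\|\bar r_i\|_q\lesssim\sigma\|d_{i-1}\|_q .\tag{10}$$
Set $e_{-1}=0$, $w_0=0$, and $\bar r_0=-D^{-1}e_0$. For all $i\ge0$ we now have
$$e_i=e_{i-1}-D\big(F(e_{i-1})+w_i+\bar r_i\big).\tag{11}$$

We subtract a running average of the noise, a device also used in [21], [22]. Let $a=\lambda_{\max}*w$, so that $a_i=(1-\mu)a_{i-1}+\mu w_i$. Put $\bar D=D/\mu$, which has norm one. Then $y_i=e_i+\bar Da_i$ solves (3) with
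$$u_i=F(e_{i-1})-F(y_{i-1})+a_{i-1}+\bar r_i .$$
Since $|u_i|\le(1+L)|a_{i-1}|+|\bar r_i|$, Assumption 4 gives the pathwise bound
$$|e|\le\bar h*|a|+h*|\bar r|.\tag{12}$$

The number $N_n=\max_{i\le n}\|\widetilde X_i\|_q$ is finite by linear growth. By (4) and (10), $\|a_i\|_q\lesssim\sigma\sqrt{q\mu}\,(1+N_n)$ for $i\le n$. Together with (6), (10), and (12), this yields
$$N_n\lesssim\sigma\|d_0\|_q+\|\bar r_0\|_q+\big(\sigma\sqrt{q\mu}+\sigma^2\mu\big)(1+N_n).$$
For small $c_0$ we conclude that $\sup_nN_n<\infty$. We may then take upper limits in the same estimates, which removes the initial terms:
$$[\![\widetilde X]\!]_q\lesssim\big(\sigma\sqrt{q\mu}+\sigma^2\mu\big)\big(1+[\![\widetilde X]\!]_q\big).$$
Consequently,
$$[\![\widetilde X]\!]_q\lesssim\sigma\sqrt{q\mu},\qquad[\![w]\!]_q\lesssim\sigma,\qquad[\![d]\!]_q\lesssim\sigma\mu,\qquad[\![\bar r]\!]_q\lesssim\sigma^2\mu.\tag{13}$$

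**Step 2: concentration of the remainder.** Let $\psi(x)=\sqrt{1+|x|^2}-1$. This function is convex, $1$-Lipschitz, increasing in $|x|$, and comparable to $\min\{|x|,|x|^2\}$. It also satisfies
$$\psi(cx)\le\max\{c,c^2\}\psi(x)\quad(c\ge0),\qquad \frac{|x|^2}{\sqrt{1+|x|^2}}\le2\psi(x).$$
By Step 1, $\Theta_\tau:=[\![\lambda_\tau*\psi(e)]\!]_q$ is finite. We claim that
$$\Theta_\tau\lesssim\sigma\sqrt{q\mu_\tau}+\sigma^2\mu.\tag{14}$$

Jensen's inequality applied to (12) gives
$$\psi(e)\le\bar\Gamma\,\bar h*\psi(a)+h*|\bar r|.\tag{15}$$

To control $\psi(a)$, put $\eta=\sigma\sqrt\mu$ and $v_i=(a_i,\eta e_i)$. The second component is included to absorb the state-dependent part of the noise. We may assume $\eta(1+L)\le1$ and $\mu L\le1/2$. By (11),
$$v_i=v_i^\circ+\mu n_i-\mu\,(0,\eta\bar D\bar r_i),$$
where
$$n_i=(w_i,-\eta\bar Dw_i),\qquad v_i^\circ=(1-\mu)v_{i-1}+\mu\,\big(0,\ \eta(e_{i-1}-\bar DF(e_{i-1}))\big).$$
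Convexity gives
$$\psi(v_i^\circ)\le(1-\mu)\psi(v_{i-1})+\mu\eta(1+L)\psi(e_{i-1}).\tag{16}$$
Since $v_i^\circ$ is $\mathcal F_{i-1}$-measurable and $n_i$ is centered, concavity of the square root gives
$$\mathbb E[\psi(v_i^\circ+\mu n_i)\mid\mathcal F_{i-1}]\le\psi(v_i^\circ)+\frac{\mu^2\,\mathbb E[|n_i|^2\mid\mathcal F_{i-1}]}{2\sqrt{1+|v_i^\circ|^2}}.\tag{17}$$
The second component of $v_i^\circ$ equals $\eta(e_{i-1}-DF(e_{i-1}))$, whose norm is at least $\eta|e_{i-1}|/2$. Hence
$$\sqrt{1+|v_i^\circ|^2}\ge\max\Big\{1,\ \frac\eta2\sqrt{1+|e_{i-1}|^2}\Big\}.$$
By (10), the fraction in (17) is therefore at most a constant times
$$\sigma^2\mu^2\big(1+\psi(e_{i-1})/\eta\big)=\sigma^2\mu^2+\mu\eta\,\psi(e_{i-1}).$$

Set $m_0=0$, and for $i\ge1$ define the martingale difference
$$m_i=\mu^{-1}\big(\psi(v_i^\circ+\mu n_i)-\mathbb E[\psi(v_i^\circ+\mu n_i)\mid\mathcal F_{i-1}]\big).$$
The Lipschitz property of $\psi$ gives $\|m_i\|_q\le2\|n_i\|_q\le4\|w_i\|_q$. Combining (16) and (17), we obtain, for a constant $C_1\lesssim1$ and all $i\ge0$,
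$$\psi(v_i)\le(1-\mu)\psi(v_{i-1})+\mu\big(C_1\sigma^2\mu+C_1\eta\,\psi(e_{i-1})+|\bar r_i|+m_i\big).$$

Iterate this inequality, use $\psi(a)\le\psi(v)$, and convolve with $\lambda_\tau$. Since convolutions commute,
$$0\le\lambda_\tau*\psi(a)\le\lambda_{\max}*\Big(C_1\sigma^2\mu+C_1\eta\,(\lambda_\tau*\psi(e))_{\,\cdot-1}+\lambda_\tau*|\bar r|+|\lambda_\tau*m|\Big).$$
By (4) and (13), $[\![\lambda_\tau*m]\!]_q\lesssim\sigma\sqrt{q\mu_\tau}$. Using (15) and (13), we arrive at
$$\Theta_\tau\lesssim\sigma^2\mu+\eta\Theta_\tau+\sigma\sqrt{q\mu_\tau}.$$
Since $\eta\le\sqrt{c_0}$, the middle term can be absorbed. This proves (14).

**Step 3: the response of team $\tau$.** Let $\Phi(n)=(I-DH)^nD$, and let $\Phi_\tau(n)$ be its block row for team $\tau$. Apply Assumption 4 to an input supported at $i=0$, and let the size of this input tend to zero. Since $F$ has derivative $H$ at the origin, we get $\|\Phi(n)\|\le h(n)$.

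Next, $\|\Phi_\tau(0)\|=\mu_\tau$, and for $n\ge1$,
$$\Phi_\tau(n)=(1-\mu_\tau)\Phi_\tau(n-1)+\mu_\tau\big[(I-H)\Phi(n-1)\big]_\tau .$$
Therefore
$$\|\Phi_\tau(n)\|\le(\lambda_\tau*\bar h)(n),\qquad\sum_n\|\Phi_\tau(n)\|^2\le\bar\Gamma^2\mu_\tau .\tag{18}$$

Recursion (11) gives $e^{(\tau)}=-\Phi_\tau*(w+\bar r+\rho)$. By (4), (7), (13), and (18),
$$[\![\Phi_\tau*w]\!]_q\lesssim\sigma\sqrt{q\mu_\tau},\qquad[\![\Phi_\tau*\bar r]\!]_q\lesssim\sigma^2\mu,\qquad[\![\Phi_\tau*\rho]\!]_q\lesssim\Theta_\tau .$$
Adding these bounds and using (14) and $[\![d]\!]_q\lesssim\sigma\mu$ proves (8).

Finally, $\mathbb Ee=-\Phi*(\mathbb E\bar r+\mathbb E\rho)$ and $|\mathbb E\rho_i|\lesssim\mathbb E|e_{i-1}|^2$. Assumption 5 also holds with $q=2$, and (13) at that order proves (9). ∎

We next ask which games admit such a bound. We call the noise *nondegenerate* if
$$\mathbb E[s_is_i^{\mathsf T}\mid\mathcal F_{i-1}]\succeq\sigma_0^2I\qquad\text{for some }\sigma_0>0 .$$

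**Theorem 2** (Necessary and sufficient condition). *Let Assumptions 1–3 hold, together with Assumption 5 for $q=4$. Let the noise be nondegenerate, with $\sigma,\sigma_0$ independent of the step-sizes. Suppose that there are $C_2,\bar\mu>0$ such that*
$$\limsup_{i\to\infty}\big\|x_{k,i}^{(\tau)}-x^{(\tau),\star}\big\|_4\le C_2\big(\sqrt{\mu_\tau}+\mu_{\max}\big)\tag{19}$$
*for all $k,\tau$ and all step-sizes with $\mu_{\max}\le\bar\mu$. Then $H$ satisfies (R). Consequently, for quadratic games, property (19), condition (R), and Assumption 4 are equivalent.*

*Proof.* The last assertion follows from the first, Lemma 1(c), and Theorem 1. To prove (R), it suffices to consider $D$ with largest entry one, since $s$ can be rescaled. Below, "bounded" means bounded uniformly over such $D$.

**Step 1: a Lyapunov equation.** Run the algorithm with step-sizes $\eta D$, where $\eta$ is small. By (19), (6), and (7), we have $[\![e]\!]_4=O(\sqrt\eta)$ and $[\![r+\rho]\!]_2=O(\eta)$. Let $\Sigma_i=\mathbb Ee_ie_i^{\mathsf T}$ and $R_i=\mathbb Es_is_i^{\mathsf T}$. Since $r_i+\rho_i$ is $\mathcal F_{i-1}$-measurable, (5) gives, for large $i$,
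$$\Sigma_i-\Sigma_{i-1}=-\eta\big(DH\Sigma_{i-1}+\Sigma_{i-1}H^{\mathsf T}D\big)+\eta^2DR_iD+O(\eta^{5/2}).$$
Average over $i$ and take a subsequential limit of the averages. Then divide by $\eta^2$ and let $\eta\to0$ along a subsequence. We obtain $\Sigma\succeq0$ and a bounded $R\succeq\sigma_0^2I$ such that
$$DH\Sigma+\Sigma H^{\mathsf T}D=DRD,\qquad\mathrm{tr}\,\Sigma_{\tau\tau}\le C_2^2\mu_\tau .$$
For $Q=\Sigma D^{-1}$, this implies
$$HQ+Q^{\mathsf T}H^{\mathsf T}=R,\qquad\|Q_{t\tau}\|\le C_2^2\sqrt{\mu_t/\mu_\tau}.\tag{20}$$

**Step 2: every principal block $H_{UU}$, with $\emptyset\neq U\subseteq[T]$, is invertible.** Choose $\mu_t=1$ on $U$ and $\mu_t=\zeta<1$ elsewhere. If $v^{\mathsf T}H_{UU}=0$ for a unit vector $v$, then (20) gives
$$\sigma_0^2\le2v^{\mathsf T}H_{UU^c}Q_{U^cU}\,v=O(\sqrt\zeta).$$
This is impossible for small $\zeta$.

**Step 3: $Q$ is bounded.** Label the teams so that $\mu_1\ge\dots\ge\mu_T$. We bound the block columns of $Q$ by induction on $\tau$. Put $U=\{1,\dots,\tau-1\}$. By (20), $Q_{U^c\tau}$ is bounded, which settles the case $\tau=1$. For $\tau>1$, (20) also gives
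$$H_{UU}Q_{U\tau}=R_{U\tau}-\big((HQ)_{\tau U}\big)^{\mathsf T}-H_{UU^c}Q_{U^c\tau}.$$
The middle term involves only earlier columns of $Q$, so the right side is bounded. Step 2 then bounds $Q_{U\tau}$.

**Step 4: the resolvent.** Let $\mathrm{Re}\,s\ge0$, $v\in\mathbb C^M$, and $z^*=v^*(sD^{-1}+H)$. By (20),
$$\sigma_0^2|v|^2\le2\,\mathrm{Re}(v^*HQv)=2\,\mathrm{Re}(z^*Qv)-2(\mathrm{Re}\,s)\,v^*D^{-1}\Sigma D^{-1}v\le2\|Q\|\,|z|\,|v| .$$
Hence $\|(sD^{-1}+H)^{-1}\|\le2\|Q\|/\sigma_0^2$, which proves (R). ∎

## 4. LOWER BOUNDS AND EXAMPLES

We first show that nondegenerate noise always produces the term $\sqrt{\mu_\tau}$, up to an error of order $\mu_{\max}$.

**Proposition 1.** *Under the hypotheses of Theorem 1 with $q=4$ and nondegenerate noise,*
$$\liminf_{i\to\infty}\big\|x_{k,i}^{(\tau)}-x^{(\tau),\star}\big\|_2\ge\sigma_0\sqrt{\frac{M_\tau\mu_\tau}{2L}}-O(\sigma^2\mu_{\max}).$$

*Proof.* By (5), (7), and (13), $x_k^{(\tau)}$ differs from $-\Phi_\tau*s$ by a sequence whose $[\![\cdot]\!]_2$ is $O(\sigma^2\mu)$. Orthogonality of martingale differences gives
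$$\liminf_{i\to\infty}\mathbb E|(\Phi_\tau*s)_i|^2\ge\sigma_0^2\sum_n\|\Phi_\tau(n)\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The identity $\Phi(n+1)=\Phi(n)(I-HD)$ implies
$$\|\Phi_{\tau\tau}(n+1)\|_F^2\ge\|\Phi_{\tau\tau}(n)\|_F^2-2L\mu_\tau\|\Phi_\tau(n)\|_F^2 .$$
Sum over $n$, using $\Phi_{\tau\tau}(0)=\mu_\tau I$ and $\Phi(n)\to0$. This yields $\sum_n\|\Phi_\tau(n)\|_F^2\ge M_\tau\mu_\tau/(2L)$. ∎

In Examples 1 and 2, each team is a single agent, $C^{(tt)}=0$, and $C^{(\tau t)}=1$ for $\tau\ne t$. All iterates start at zero, so every agent holds the exact strategies. We take $\mu_{\max}\le1/2$, and the symbols $\xi$ denote independent uniform signs.

**Example 1** (Both terms are needed). Let $x^{(t)}=(\alpha_t,\beta_t)\in\mathbb R^2$ and
$$J^{(t)}(x)=\frac{\alpha_t^2+\beta_t^2}{2}-\frac{\beta_t}{T}\sum_{\tau\ne t}(1-\cos\alpha_\tau).$$
Add the noise $\xi_{t,i}$ to the derivative in $\alpha_t$. Lemma 1(a) applies, and Assumption 5 holds for every $q$ with $\sigma=\sqrt T$. The law of $\alpha_{t,i}$ converges to that of
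$$Z_t=\sum_{n\ge0}\mu_t(1-\mu_t)^n\xi_n\in[-1,1].$$

Let $2\le q\le1/\mu_{\max}$. The first $\lfloor1/\mu_t\rfloor$ weights in this series are at least $\mu_t/4$. Split them into $\lfloor q\rfloor$ groups, each with at least $1/(4q\mu_t)$ terms. The sum over a group is symmetric, has variance at least $\mu_t/(64q)$, and has kurtosis at most $3$. By the Paley–Zygmund inequality, it is at least $\sqrt{\mu_t/q}/16$ with probability at least $3/32$. The rest of the series is nonnegative with probability at least $1/2$. Hence
$$\mathbb P\big(Z_t\ge\sqrt{q\mu_t}/32\big)\ge\tfrac12(3/32)^q .$$

Also, $1-\cos z\ge z^2/3$ on $[-1,1]$, and $\mathbb EZ_\tau^2\ge\mu_\tau/2$. Therefore
$$\lim_{i\to\infty}\mathbb E\beta_{t,i}=\frac1T\sum_{\tau\ne t}\mathbb E(1-\cos Z_\tau)\ge\frac1{6T}\max_{\tau\ne t}\mu_\tau .$$
If $\mu_t=\mu_{\max}$, then $\sqrt{q\mu_t}\ge\mu_{\max}$. So for every team, and for an absolute constant $c>0$,
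$$\liminf_{i\to\infty}\|x_i^{(t)}\|_q\ge c\big(\sqrt{q\mu_t}+\mu_{\max}/T\big).$$
This single game shows that, for fixed $T$ and $\sigma$, the bounds (8) and (9) are sharp for all step-size ratios and all admissible $q$.

**Example 2** (The range of $q$ is sharp). Let the strategies be scalar, with $J^{(t)}=(x^{(t)})^2/2$ and noise $\xi_{t,i}(1+3|x^{(t)}_{i-1}|)$. Assumptions 1–5 hold for every $q$, with $\sigma=3\sqrt T$. With conditional probability at least $1/2$, the fastest team satisfies $|x_i|=(1+2\mu)|x_{i-1}|+\mu$. Thus
$$\mathbb E|x_i|^q\ge\tfrac12(1+2\mu)^q\,\mathbb E|x_{i-1}|^q+\tfrac12\mu^q .$$
For $q\ge1/(2\mu)$ we have $(1+2\mu)^q\ge2$, so the $q$-th moment diverges. The restriction $q=O(1/\mu_{\max})$ in Theorem 1 cannot be removed. A similar phenomenon is known for linear stochastic approximation [14].

**Example 3** (Stability at every fixed ratio is not enough). Take scalar strategies with $J^{(1)}=x^{(1)}x^{(2)}$ and $J^{(2)}=(x^{(2)})^2/2-x^{(1)}x^{(2)}$. Then
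$$H=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.$$
For every $D$, the matrix $DH$ has positive trace and determinant, so continuous-time gradient play is exponentially stable. However, $H_{11}=0$. By Step 2 in the proof of Theorem 2, the bound (19) fails under nondegenerate noise on every admissible network.

## 5. CONCLUSIONS

Under Assumptions 1–5, the steady-state error in each team's strategy is governed by that team's own step-size, up to a term of order $\mu_{\max}$. This holds for all step-size ratios and for moment orders up to a constant multiple of $1/(\sigma^2\mu_{\max})$. For a fixed noise level, the bound and its range are optimal up to constants. Under nondegenerate noise, condition (R) identifies exactly the quadratic games in which the fourth-moment bound holds.

Two points remain open. For nonlinear games, we have proved that (R) is necessary, but we have no matching global characterization. Also, our bound on the gain in Lemma 1(b) grows doubly exponentially in $T$, whereas under row dominance it is $T/m$.
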